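\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\title{An Optimal $3/2$-Approximation Algorithm for the\\
Drone Delivery Packing Problem, with Asymptotic Ratio $1+1/e+\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truck that carries drones can serve many customers without leaving its
route. In the \emph{drone-delivery packing problem} (DDP), every delivery has
a time interval and an energy cost. A drone can make deliveries whose intervals
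are disjoint and whose total cost is within a common battery budget, and all
deliveries must be made with as few drones as possible. This is bin packing
with an interval conflict graph. Jana and Mandal gave an algorithm that uses at
most $2\OPT+\omega\le 3\OPT$ drones, where $\OPT$ is the optimum and $\omega$ is
the clique number of the graph. The best published ratio, absolute or
asymptotic, is the $7/3$ of Epstein and Levin. For every fixed $\eps>0$, we give
a deterministic polynomial-time algorithm that uses at most
$\min\{\frac32\OPT,\ (1+\frac1e+\eps)\OPT+1\}$ drones, where $1+\frac1e<1.368$.
The absolute ratio $3/2$ is the best possible unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

The final leg of a parcel's trip is costly, and drones launched from a truck
offer a way to shorten it. The truck follows its route while the drones fly out
to the customers and rejoin it further on. Each drone has to be bought and
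carried, so an operator wants to know how small a fleet suffices for a given
list of deliveries.

\medskip
\noindent\textit{Challenges:}
Two constraints limit the work of a drone. Its flights cannot overlap in time,
and together they cannot use more than one battery. The first constraint alone
gives interval colouring and the second alone gives bin packing. Both are well
understood, but their methods interfere with each other. Bin packing algorithms
exchange items of nearly equal cost, which may create overlaps. Colouring
algorithms exchange intervals with nearly equal endpoints, which may exhaust a
battery.

\medskip
\noindent\textit{Drone-delivery packing problem:}
Jana and Mandal \cite{JM} formulated the minimization of the fleet as the
drone-delivery packing problem (DDP). They colour the intervals first and then
pack each colour class, using at most $2\OPT+\omega$ drones. This method pays
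for the two constraints separately. We treat them together by rounding the
configuration linear program (LP), and we determine the best absolute ratio
achievable in polynomial time, assuming $\mathrm{P}\ne\mathrm{NP}$.

\medskip
\noindent\textbf{Contributions.}
All our algorithms are deterministic, and the costs and intervals are arbitrary
rational data.
\begin{itemize}
\item For every fixed $k$, we give a polynomial-time algorithm that uses at
most $k+1$ drones whenever $\OPT\le k$ (Theorem~\ref{thm:small}).
\item For every fixed $\eps>0$, we give a polynomial-time algorithm that uses at
most $(1+1/e+\eps)\OPT+1$ drones (Theorem~\ref{thm:main}).
\item The same algorithm never uses more than $\lfloor 3\OPT/2\rfloor$ drones.
This matches the lower bound that DDP inherits from bin packing
(Theorem~\ref{thm:hard}).
\end{itemize}
The polynomials bounding the running times have very large degree. The
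improvement over \cite{JM} is in the guarantee and not in speed.

\medskip
\noindent\textbf{Related Work.}
\textit{Murray and Chu} \cite{MC} studied the joint routing of a truck and a
drone. \textit{Betti Sorbelli et al.} \cite{BS} fixed the route and the fleet
and maximized the reward of the completed deliveries. \textit{Jana and Mandal}
\cite{JM26} later refined their bound for DDP to $(2+\psi)\OPT$, where $\psi<1$
depends on the extreme costs, and extended the model with battery stations.

\textit{Jansen and \"Ohring} \cite{JO} analysed colouring-based algorithms for
bin packing with conflicts. \textit{Epstein and Levin} \cite{EL} obtained the
ratio $7/3$ for a class of graphs that includes interval graphs. We know of no
better published ratio, absolute or asymptotic, for general interval graphs; see
also the comparisons in \cite{DS,JM26}. \textit{Doron-Arad and Shachnai}
\cite{DS} obtained $2.445$ for perfect graphs and $1+2/e$ for split graphs. They
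regard each item larger than one half as a bin and fill these bins with the
$(1-1/e)$-approximation of \textit{Fleischer et al.} \cite{FGMS}. The first
phase of our rounding uses this idea.

Our overall plan follows the Round\&Approx framework of \textit{Bansal, Caprara
and Sviridenko} \cite{BCS}: sample configurations, and control the leftover
items through a constant number of linear functions. Separating configurations
with slack from tight ones, and covering a tight configuration by subsets with
slack, are ideas from vector packing, used by \textit{Bansal, Eli\'a\v{s} and
Khan} \cite{BEK} and \textit{Kulik, Mnich and Shachnai} \cite{KMS}. We also use
linear grouping \cite{FL} and the shifting technique \cite{HM}.
Lemma~\ref{lem:balance} adds a cost constraint to the known pairing argument for
balanced interval colouring; see \textit{Antoniadis et al.} \cite{AHLMS} and, for
rounding along two orders, \textit{Knuth} \cite{Kn}. The main new steps are
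Lemmas~\ref{lem:slack}, \ref{lem:split} and~\ref{lem:cover}.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:model} fixes the model and the notation.
Section~\ref{sec:hard} recalls the lower bound and sets up the LP.
Section~\ref{sec:alg} contains the algorithms and their analysis, and
Section~\ref{sec:concl} lists open questions.

\section{Model and Preliminaries}\label{sec:model}

\noindent\textbf{Model:}
The deliveries form a set $\N=\{1,\dots,n\}$. Delivery $j$ occupies the closed
interval $I_j=[t_j^L,t_j^R]$ from its launch time to its rendezvous time, and it
has cost $c_j$. We scale the battery budget to $B=1$, so that $0<c_j\le1$.
Batteries are not recharged. All numbers are rational and given in binary. We
write $c(S)=\sum_{j\in S}c_j$. A set $S\subseteq\N$ is \emph{compatible} if its
intervals are pairwise disjoint, and \emph{feasible} if in addition $c(S)\le1$.

\medskip
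\noindent\textbf{Graph.}
Joining deliveries whose intervals meet gives an interval graph. We may assume
that all $2n$ endpoints are distinct: sort them, placing launch times first
among ties, and replace each by its rank. This preserves the graph. Let $d_S(t)$
be the number of intervals of $S$ that contain $t$, and let
$\omega(S)=\max_t d_S(t)$. Greedy colouring in order of launch time splits $S$
into $\omega(S)$ compatible sets.

\medskip
\noindent\textbf{Drone-Delivery Packing Problem (DDP).}
\begin{definition}[DDP]
Partition $\N$ into as few feasible sets as possible, one for each drone. The
least possible number of sets is $\OPT$.
\end{definition}

We use the bound of \cite{JM} as a subroutine, in the following form.

\begin{lemma}\label{lem:colour}
If every delivery in $S$ costs at most $\lambda$, then $S$ can be partitioned in
polynomial time into at most $\omega(S)+2c(S)/\lambda$ compatible sets, each of
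cost at most $\lambda$.
\end{lemma}
\begin{proof}
Colour $S$ with $\omega(S)$ colours. Within each colour, start from singletons
and merge two sets whenever their total cost is at most $\lambda$. At the end, at
most one set of each colour costs $\lambda/2$ or less.
\end{proof}

\noindent\textbf{Weighted families.}
A \emph{weighted family} is a list of sets of deliveries, called \emph{members},
with positive rational weights. Members given weight zero are omitted. The
\emph{coverage} of $j$ is the total weight of the members containing $j$. We can
\emph{trim} the coverage of $j$ to any smaller value by deleting $j$ from some
members, after dividing at most one member into two copies that share its
weight. Trimming changes neither the total weight nor any other coverage.

\medskip
\noindent\textbf{Constants.}
Fix $\eps\le1/20$ such that $1/\eps$ is an integer, and put $\eta=\eps^4$. The
notation $\Oh(\cdot)$ hides absolute constants, and $\Oh_\eps(\cdot)$ hides
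constants that depend only on $\eps$. A delivery is \emph{large} if
$c_j\ge\eta$ and \emph{small} otherwise. It is \emph{heavy} if $c_j>1/2$.

\section{Problem Hardness}\label{sec:hard}

DDP contains bin packing \cite{JM}, so the classical lower bound applies. We
recall it because our algorithm meets it.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for DDP has
absolute ratio below $3/2$.
\end{theorem}
\begin{proof}
Take an instance of the NP-complete problem \textsc{Partition} \cite{GJ} and
scale its numbers to have sum $2$. We may assume that none exceeds $1$. Use them
as the costs of deliveries with disjoint intervals. Then $\OPT=2$ for a
yes-instance and $\OPT\ge3$ otherwise.
\end{proof}

\subsection{LP Formulation}

The configuration LP has a variable $x_C$ for each feasible set $C$:
\begin{equation}\label{eq:lp}
\min\sum_C x_C\qquad\text{subject to}\qquad
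\sum_{C\ni j}x_C\ge1\quad(j\in\N),\qquad x\ge0 .
\end{equation}
We use the following standard fact; see \cite{BCS}. If finding a feasible set of
maximum profit, for given nonnegative profits on $\N$, has a polynomial-time
approximation scheme, then so does \eqref{eq:lp}. In particular, the solution
returned has polynomial support.

\begin{lemma}\label{lem:lp}
In polynomial time we can find a weighted family of feasible sets in which every
delivery has coverage exactly $1$ and whose weight $M$ satisfies
$\OPT/3\le M\le(1+\eps)\OPT$.
\end{lemma}
\begin{proof}
The profit problem has the usual knapsack scheme (see \cite{PS} for chordal
graphs). For accuracy $\eps'$, round the profits down to multiples of $\eps'/n$
times the largest profit. For every $j$ and every rounded total, dynamic
programming finds the cheapest compatible set that has this total and ends with
$j$. Hence we can solve \eqref{eq:lp} within a factor $1+\eps$ and then trim.
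Since the members are feasible, $c(\N)\le M$ and $\omega(\N)\le M$.
Lemma~\ref{lem:colour} gives $\OPT\le3M$.
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

We give two algorithms. \textsc{SmallFleet} (Section~\ref{sec:small}) handles
instances with bounded optimum. \textsc{LargeFleet} (Section~\ref{sec:large})
rounds the LP solution, using two tools developed in Sections~\ref{sec:slack}
and~\ref{sec:split}. Section~\ref{sec:main} combines the algorithms.

\subsection{Algorithm for DDP with a Small Fleet}\label{sec:small}

\begin{algorithm}[ht]
\caption{\textsc{SmallFleet}$(k)$}\label{alg:small}
\DontPrintSemicolon
\ForEach{choice of disjoint feasible sets $T_1,\dots,T_k$ with $|T_i|\le2k$}{
  \If{$T_1,\dots,T_k$ has a completion}{
    From each extendable drone $i$ remove one of the $k$ cheapest deliveries of
    $T_i$, so that the removed deliveries are compatible\;
    Give the removed deliveries to one more drone and \textbf{return} the
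    assignment\;
  }
}
\textbf{return} failure\;
\end{algorithm}

\noindent\textit{Description of Algorithm~\ref{alg:small}:}
The set $T_i$, which may be empty, is a guess of the most expensive deliveries
of drone $i$. The drone is \emph{extendable} if $|T_i|=2k$. In that case let
$\theta_i$ be the least cost in $T_i$, and give a delivery $j$ with
$c_j\le\theta_i$ the \emph{score} $\lfloor nc_j/\theta_i\rfloor$ on drone $i$. A
\emph{completion} distributes the deliveries outside $\bigcup_iT_i$ among the
extendable drones. The deliveries added to drone $i$ must cost at most $\theta_i$
each, form a compatible set together with $T_i$, and have total score at most
$n(1-c(T_i))/\theta_i$.

\begin{lemma}\label{lem:smalltime}
The removal in line~3 is always possible, and Algorithm~\ref{alg:small} runs in
polynomial time for fixed $k$.
\end{lemma}
\begin{proof}
For each extendable drone, list its $k$ cheapest deliveries of $T_i$ in time
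order. In step $s=1,2,\dots$, compare the $s$-th entries of the lists not yet
used and choose the one that ends first. In every remaining list, the later
entries start after the chosen interval ends. There are at most $k$ lists, so we
obtain a compatible choice of one entry from each.

There are $(n+1)^{\Oh(k^2)}$ guesses. To find a completion, process the remaining
deliveries by launch time. For every drone, record the last delivery added and
the total score, which is at most $n^2$. This dynamic program has
$(n+1)^{\Oh(k)}$ states.
\end{proof}

\begin{theorem}\label{thm:small}
Every assignment returned by Algorithm~\ref{alg:small} is feasible and uses at
most $k+1$ drones. If $\OPT\le k$, the algorithm returns an assignment.
\end{theorem}
\begin{proof}
Taking the floor hides less than $\theta_i/n$ of each added cost. So in a
completion an extendable drone $i$ has cost at most $1+\theta_i$, and removing any
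delivery of $T_i$ makes it feasible. A removed delivery costs at most $1/(k+1)$,
because $k$ other deliveries of the feasible set $T_i$ cost at least as much. The
extra drone is therefore feasible too.

If $\OPT\le k$, let $T_i$ consist of the $2k$ most expensive deliveries of the
$i$-th optimal drone, or of all its deliveries if it has fewer. The optimal
solution is a completion of this guess.
\end{proof}

\subsection{Packing Deliveries with Slack}\label{sec:slack}

In Sections~\ref{sec:slack}--\ref{sec:large}, $M$ is the weight from
Lemma~\ref{lem:lp}, and we assume $M\ge M_0$ for a sufficiently large constant
$M_0=M_0(\eps)$. Terms of order $\Oh_\eps(\sqrt M)$ are then at most $\eps M$.

Our first tool rounds, with almost no loss, a fractional solution whose members
leave some capacity unused. We begin by dividing a set of intervals evenly.

\begin{lemma}\label{lem:balance}
Let $N$ be a power of two and let $c_{\max}$ be the largest cost in $S$. In
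time polynomial in $N$ and the input, $S$ can be partitioned into $N$ parts such
that every part $P$ satisfies
\[
d_P(t)\le \frac{d_S(t)}N+6\ \text{ for all }t,\qquad
|P|\le\frac{|S|}N+6,\qquad c(P)\le\frac{c(S)}N+c_{\max}.
\]
\end{lemma}
\begin{proof}
We first halve $S$. In launch order, pair the first delivery with the second, the
third with the fourth, and so on. Do the same in rendezvous order. The two
matchings form paths and even cycles, possibly of length two. List the deliveries
component by component, following each path or cycle, and give them alternating
signs. Every pair now has opposite signs.

Reverse all signs after some position of the list. As this position moves from
the beginning to the end, the signed cost moves from a number to its negative in
steps of at most $2c_{\max}$. Choose a position where its absolute value is at
most $c_{\max}$. The reversal cuts at most one component, so at most two pairs
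have equal signs. The signed count of $S$ is thus at most $5$ in absolute value.
The signed count of the intervals containing $t$ is the difference between the
signed counts of a prefix in launch order and a prefix in rendezvous order. Its
absolute value is at most $2+2\cdot2=6$.

The two sign classes therefore satisfy the three bounds for $N=2$ with errors
$3$, $3$ and $c_{\max}/2$. Under repeated halving, the errors add up to at most
twice these values.
\end{proof}

\begin{lemma}\label{lem:round}
Let $Q=\Oh_\eps(1)$, and let $y_{jq}\ge0$ satisfy $\sum_{q=1}^Qy_{jq}=1$ for all
$j\in S$. There is a constant $H$, depending only on $Q$ and $\eps$, such that $S$
can be partitioned in polynomial time into sets $S_q\subseteq\{j:y_{jq}>0\}$ with
\begin{gather*}
d_{S_q}(t)\le(1+\eps)\sum_{j:\,t\in I_j}y_{jq}+H\ \text{ for all }t,\qquad
|S_q|\le(1+\eps)\sum_jy_{jq}+H,\\
c(S_q)\le(1+\eps)\sum_jy_{jq}c_j+H\max\{c_j:y_{jq}>0\}.
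\end{gather*}
Here $j$ ranges over $S$, and an empty maximum is $0$.
\end{lemma}
\begin{proof}
Let $N$ be the least power of two with $N\ge Q/\eps$. Since
$\sum_q\lfloor(1+\eps)Ny_{jq}\rfloor\ge N$, we can choose integers
$0\le N_{jq}\le(1+\eps)Ny_{jq}$ with $\sum_qN_{jq}=N$. Group the deliveries by the
vector $(N_{jq})_q$. Divide each group into $N$ parts by Lemma~\ref{lem:balance},
and give $N_{jq}$ of these parts to $S_q$. There are at most $N(N+1)^Q$ parts in
all, so $H=6N(N+1)^Q$ suffices.
\end{proof}

We will pack deliveries into empty drones and also into the unused part of drones
that already have some work. The next definition covers both cases.

\begin{definition}
A \emph{type} $\tau$ has a domain $\N_\tau\subseteq\N$ and a \emph{size} function
$s_\tau$ on it. Either $s_\tau(j)=c_j/\theta_\tau$ for a capacity
$\theta_\tau\in(0,1]$, or $\tau$ is the \emph{pair type}, whose domain is the set
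of non-heavy deliveries and whose sizes all equal $2/5$. A \emph{load} of type
$\tau$ is a compatible subset of $\N_\tau$ of total size at most $1$. It has
\emph{slack} if its size is at most $1-\eta$. The \emph{free type} has domain $\N$
and capacity $1$.
\end{definition}

Every load is a feasible set. In the next lemma, one should think of $R$ as a
random set that contains $j$ with probability $p_j$. The lemma says that only a
constant number of sums over $R$ need to be close to their means.

\begin{lemma}\label{lem:slack}
Let $U\subseteq\N$ with $|U|=\Oh_\eps(M)$. Let $\mathcal E$ be a weighted family
of weight at most $2M$ whose members are loads with slack, each labelled with one
of $\Oh_\eps(1)$ types. Let $m_\tau$ be the weight of the members of type $\tau$,
and let $p_j$ be the coverage of $j$. Suppose that $p_j\le1$ for $j\in U$ and
$p_j\in\{0,1\}$ for $j\notin U$, and put $V=\{j\notin U:p_j=1\}$.

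Then we can compute in polynomial time $\Oh_\eps(1)$ functions $\pi_q:U\to[0,1]$
with the following property. Given any $R\subseteq\{j\in U:p_j>0\}$, we can
partition $R\cup V$ in polynomial time into at most $m_\tau$ loads of each type
$\tau$ and at most
\[
\Oh(\eps M)+2\sum_q \mathrm{err}_q(R)
\]
further feasible sets, where
$\mathrm{err}_q(R)=\bigl|\sum_{j\in R}\pi_q(j)-\sum_{j\in U}p_j\pi_q(j)\bigr|$.
\end{lemma}

\begin{proof}
Put $\lambda=\eps\eta^2$ and $\beta=\eps\lambda$. Choose a positive integer
$u_0=\Oh_\eps(1)$ with $|U|\le u_0\eps M$. Replace every member that has $u>u_0$
deliveries of $U$ by a partition of it into $\lceil u/u_0\rceil$ members of the
same weight and type, each with at most $u_0$ deliveries of $U$. Coverages do not
change, and the total weight grows by at most $|U|/u_0\le\eps M$. Let $m'_\tau$ be
the new weight of type $\tau$.

\smallskip
\emph{Step 1: pieces and classes.}
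Scan a member of type $\tau$ in time order. A delivery that lies in $U$ or has size
at least $\beta$ forms a piece by itself, called a \emph{single}. Cut each maximal
stretch of other deliveries into pieces called \emph{runs}, closing a run when its
size reaches $\beta$ or the stretch ends. A run has size below $2\beta$, and the
pair type has no runs. A member has at most $r=2u_0+3/\beta+1$ pieces. Each piece
inherits the weight of its member.

Round the size of each piece up to a multiple $a$ of $\eta/(2r)$. The rounded
sizes in a member sum to at most $1-\eta/2$, and $a\le3\beta$ for a run. The
\emph{state} of the $i$-th piece is $(\tau,i,b)$, where $b$ is the sum of the
rounded sizes of the earlier pieces. Its \emph{next state} is $(\tau,i+1,b+a)$. The
number of possible states is at most some $\sigma_0=\Oh_\eps(1)$. Put
$\delta=\eps/\sigma_0$.

The pieces have total weight at most $3rM$. Pieces ending at the same time share a
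delivery, so their weight is at most $1\le\delta M/2$. We can therefore cut the
time axis into at most $6r/\delta+1$ consecutive \emph{cells} such that the pieces
ending in any one cell weigh at most $\delta M$.

The \emph{class} of a piece records its state, its rounded size, whether it is a
single or a run, and the cells in which it starts and ends. We consider only
classes that occur, and there are $\Oh_\eps(1)$ of them. Let $w_q$ be the total
weight of class $q$ and $a_q$ its rounded size. For $p_j>0$, define $y_{jq}$ by
letting $p_jy_{jq}$ be the weight of the pieces of class $q$ that contain $j$. Then
$\sum_qy_{jq}=1$. For $j\in U$ set $\pi_q(j)=y_{jq}$, or $\pi_q(j)=0$ if $p_j=0$.

\smallskip
\emph{Step 2: bundles.}
Given $R$, apply Lemma~\ref{lem:round} to $S=R\cup V$. Put
\[
w'_q=(1+\eps)w_q+H,\qquad n_q=\lceil(1+6\eps)w'_q\rceil,\qquad
\zeta=(1+\eps)(1+6\eps),
\]
so that $\zeta w_q\le n_q\le\zeta w_q+\Oh_\eps(1)$. We form exactly $n_q$
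\emph{bundles} of class $q$, some of which may be empty.

If $q$ is a class of singles, then $\sum_{j\in S}y_{jq}\le w_q+\mathrm{err}_q(R)$,
and hence $|S_q|\le n_q+2\,\mathrm{err}_q(R)$. Up to $n_q$ deliveries of $S_q$
become one-element bundles. Each remaining delivery becomes one of the further
sets.

If $q$ is a class of runs of type $\tau$, its pieces lie in $V$, are compatible,
and have size at most $a_q$. As $s_\tau$ is proportional to cost,
Lemma~\ref{lem:round} gives $\omega(S_q)\le w'_q$ and $s_\tau(S_q)\le a_qw'_q$.
Lemma~\ref{lem:colour} divides $S_q$ into at most $w'_q(1+2a_q/\lambda)\le n_q$
compatible bundles of size at most $\lambda$. After padding with empty bundles,
their average size $\mu_q$ is at most $a_q$.

\smallskip
\emph{Step 3: chains.}
Create $n_q$ \emph{places} of class $q$. A place of class $q$ may precede a place
of class $q'$ if the next state of $q$ is the state of $q'$ and the end cell of $q$
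is strictly before the start cell of $q'$.

Fix a state $\sigma=(\tau,i,b)$ with $i\ge2$ and a cell $g$. Let $A_g$ count the
places of state $\sigma$ that start in cell $g$ or earlier. Let $B_g$ count the
places with next state $\sigma$ that end strictly before cell $g$. A piece of state
$\sigma$ that starts in cell $g$ or earlier directly follows, in its member, a piece
with next state $\sigma$ that ends in cell $g$ or earlier. The pieces ending in $g$
itself weigh at most $\delta M$. Therefore
\[
A_g\le B_g+\zeta\delta M+\Oh_\eps(1).
\]
Scan the places of state $\sigma$ by start cell, and link each to an unused
admissible predecessor if one exists. If the last place that fails starts in cell
$g$, then all its $B_g$ candidates are already used. So at most $A_g-B_g$ places
fail.

Doing this for all states arranges the places in disjoint \emph{chains}, each of
one type. A chain begins at a place with $i=1$ or at a failed place. Type $\tau$ has
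at most $\zeta m'_\tau+\Oh_\eps(1)$ places with $i=1$, and at most
$\zeta\eps M+\Oh_\eps(1)$ places fail in total. Thus, after setting aside
$\Oh(\eps M)$ chains, at most $m_\tau$ chains of each type $\tau$ remain. In
particular there are $\Oh(M)$ chains.

However the bundles are put into the places of their classes, each chain receives a
compatible subset of its domain. A chain has at most one place of each class. Since
consecutive states match, the numbers $a_q$ along a chain sum to at most the value
$b+a$ of its last place, which is at most $1-\eta/2$.

\smallskip
\emph{Step 4: filling the chains.}
Put the bundles of singles into their places arbitrarily. Treat the classes of runs
one at a time. The \emph{drift} $D$ of a chain is the sum, over its run places
filled so far, of the size of the bundle minus the average $\mu_q$ of its class. In
each class, give larger bundles to chains of smaller drift.

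The increments of the drifts in class $q$ have mean zero and are ordered oppositely
to the current drifts. By Chebyshev's sum inequality, the sum of drift times
increment is at most zero. Hence $\sum D^2$ grows by at most the sum of the squared
increments. This is at most the sum of the squared bundle sizes, and so at most
$\lambda n_qa_q$. At the end,
\[
\sum_{\text{chains}}D^2\le\lambda\sum_qn_qa_q=\Oh(\lambda M).
\]
A chain has size at most $1-\eta/2+D$, so it is a load if $D\le\eta/2$. If
$D>\eta/2$, its type is not the pair type, and Lemma~\ref{lem:colour} divides it
into at most $3+2D\le16D^2/\eta^2$ loads. These number
$\Oh(\lambda M/\eta^2)=\Oh(\eps M)$ in total. We count them, together with the
chains set aside in Step~3, among the further sets.
\end{proof}

\subsection{Splitting the Tight Assignments}\label{sec:split}

Members of the LP solution that have no slack will be sampled. We cannot simply
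sample whole members: when $n$ is much larger than $M$, there may be some time at
which the sample covers too few intervals. Our second tool divides such a member
into a core of bounded cardinality, which will be sampled, and a cargo, which will
be packed by Lemma~\ref{lem:slack}.

\begin{lemma}\label{lem:split}
In polynomial time we can find disjoint sets $Z,U\subseteq\N$ and a weighted family
$\mathcal A$ of feasible subsets of $\N\setminus Z$ with the following properties.
The set $Z$ can be served by at most $3\eps M$ drones, and $|U|=\Oh_\eps(M)$. The
family has weight $M'=M/(1-4\eps)$, and every delivery outside $Z$ has coverage
exactly $1$. Each member is either \emph{plain}, in which case it costs at most
$1-\eta$, or \emph{split} into a \emph{core} $K$ and a \emph{cargo} $F$ such that:
\begin{enumerate}
\item[(a)] $K\subseteq U$ and $|K|\le\nu$, for a constant $\nu=\Oh_\eps(1)$;
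\item[(b)] $K$ contains a heavy delivery or two large deliveries, and $F$ contains
only small ones;
\item[(c)] $c(F)\le(1-\eta)(1-c(K))$;
\item[(d)] the member has a \emph{region} $W\subseteq\mathbb R$ that contains all
intervals of $F$ and meets no interval of $K$. Only $\Oh_\eps(1)$ different regions
occur.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the family of Lemma~\ref{lem:lp} and put $L=1/\eps$. Call a member $C$
\emph{tight} if $c(C)>1-\eta$ and its small deliveries cost less than $\eps^2$ in
total. The large deliveries of a tight member cost more than $1/2$, so they include
a heavy delivery or are at least two in number.

\smallskip
\emph{Creating spare energy.}
Replace each member $C$ by $L$ copies of weight $\eps x_C$. Rank the small
deliveries of $C$ by non-increasing cost. From copy $\ell\in\{1,\dots,L\}$ delete
those of ranks $\ell,\ell+L,\ell+2L,\dots$. Each deleted delivery costs at least as
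much as each of the next $L-1$. Hence
\begin{equation}\label{eq:deleted}
\text{deleted cost}\ \ge\ \eps\cdot
c(\{\text{small deliveries of $C$ of rank greater than }L\}).
\end{equation}
If the small deliveries cost at least $\eps^2$, the right side is at least
$\eps(\eps^2-L\eta)\ge\eta$. So all copies of non-tight members cost at most
$1-\eta$, and we declare them plain.

\smallskip
\emph{Creating spare time.}
For tight $C$, let $K_0(C)$ consist of its large deliveries and its small deliveries
of rank at most $L$. Then $|K_0(C)|\le\nu_0=1/\eta+L$. For $\ell=1,\dots,L$, proceed
as follows. For every tight $C$, put mass $x_C$ on both endpoints of each interval in
$K_{\ell-1}(C)$. Sweep the time axis, and mark a point whenever the mass since the
previous mark exceeds $\eps^2M$. This marks at most $2\nu_{\ell-1}/\eps^2$ points.
Their complement consists of open \emph{gaps of level $\ell$}, each of mass at most
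$\eps^2M$. Obtain $K_\ell(C)$ from $K_{\ell-1}(C)$ by adding the deliveries of $C$
whose intervals contain one of these marks. Since $C$ is compatible,
$|K_\ell(C)|\le\nu_\ell=(1+2/\eps^2)\nu_{\ell-1}$. Put $\nu=\nu_L$.

From copy $\ell$ of a tight member $C$, also delete
$K_\ell(C)\setminus K_{\ell-1}(C)$. The core $K$ is what remains of $K_{\ell-1}(C)$.
The region $W$ is the union of the gaps of level $\ell$ that meet no interval of
$K_{\ell-1}(C)$. Each remaining delivery outside the core lies inside a gap of level
$\ell$. Those inside $W$ form the cargo $F$. The others are called \emph{stray} and
are deleted. Properties (b) and (d) hold. The cargo has only ranks greater than $L$,
so \eqref{eq:deleted} gives $c(K)+(1+\eps)c(F)\le1$, which implies (c).

\smallskip
\emph{Stray deliveries.}
The gap containing a stray delivery meets an interval of $K_{\ell-1}(C)$. That
interval cannot cover the gap, because $C$ is compatible, so it has an endpoint in
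the gap. Let $z_j$ be the weight of the copies in which $j$ is stray. For every $t$
we get
\[
\sum_{j:\,t\in I_j}z_j\le L\cdot\eps\cdot\eps^2M=\eps^2M .
\]
Stray deliveries are small and come from tight members, so also
$\sum_jz_jc_j\le\eps^2M$. Let $Z=\{j:z_j\ge\eps\}$. Then $\omega(Z)\le\eps M$ and
$c(Z)\le\eps M$, and Lemma~\ref{lem:colour} serves $Z$ with at most $3\eps M$
drones. Delete $Z$ from all members.

\smallskip
\emph{Restoring the coverage.}
Let $U$ consist of all large deliveries and of those small deliveries that lie in
cores of total weight at least $\eps$. Then $|U|\le M/\eta+\nu M/\eps$. Delete from
the cores everything outside $U$, which gives (a). Deleting small deliveries
preserves (b)--(d).

A delivery outside $Z$ has lost coverage at most $\eps$ in each of four ways: by its
rank, by lying in $K_\ell(C)\setminus K_{\ell-1}(C)$, by being stray, and by lying in
a core but not in $U$. For the first two ways, this is because each affects the
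delivery in at most one copy of any member. Multiply all weights by $1/(1-4\eps)$
and trim all coverages outside $Z$ to $1$. If trimming removes a large delivery from
a split member, that member now costs at most $1-\eta$, and we declare it plain.
\end{proof}

\subsection{Approximation Algorithm for DDP using LP Rounding}\label{sec:large}

Let $x_A$ be the weight of $A\in\mathcal A$. A split member is \emph{heavy} if its
core contains a heavy delivery, which is then unique. Otherwise it is \emph{paired},
and we fix two large deliveries $j_1,j_2$ of its core as its \emph{anchors}. Let
$f_j\in[0,1]$ be the total weight of the heavy members whose core contains $j$. Fix a
rational number $\alpha$ with $1/e\le\alpha\le\min\{1/e+\eps,\,0.368\}$, and put
\[
\kappa=1-2\alpha\in[0.264,\,0.265].
\]

\begin{algorithm}[ht]
\caption{\textsc{LargeFleet}$(\eps)$}\label{alg:large}
\DontPrintSemicolon
Compute $Z$, $U$ and $\mathcal A$ by Lemmas~\ref{lem:lp} and~\ref{lem:split}, and
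serve $Z$ with separate drones\;
Compute the probabilities of the drawing process, the cargo types, and the leftover
family $\mathcal E$\;
Trim $\mathcal E$ to the coverages $p_j$ and compute the functions $\pi_q$ of
Lemma~\ref{lem:slack}\;
Fix an outcome of the drawing process by Lemma~\ref{lem:derand} and open its drones\;
Partition the unserved deliveries by Lemma~\ref{lem:slack}\;
For $g\ge2$, add loads of type $(W,g)$ to the drones opened for group $(W,g-1)$, one
load per drone, as long as both are available\;
Give every remaining load and further set its own drone, and \textbf{return} the
assignment\;
\end{algorithm}

\noindent\textit{Description of Algorithm~\ref{alg:large}:}
We define the three objects in line~2.

\smallskip
\noindent\textbf{The drawing process.}
All the following random choices are independent.
\begin{itemize}
\item \emph{Phase 1.} Each heavy delivery draws at most one of the heavy members
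containing it, choosing $A$ with probability $x_A$.
\item \emph{Phase 2.} There are $60$ rounds. In each round, each paired member $A$
is drawn with probability $x_A/100$.
\end{itemize}
Order all possible draws in advance, with Phase~1 first and then round by round. A
draw \emph{claims} those deliveries of its core that no earlier draw has claimed. A
draw in Phase~1 always opens a drone. A draw in Phase~2 opens a drone exactly when it
claims both of its anchors. An opened drone \emph{serves} the deliveries claimed by
its draw. Deliveries claimed by a draw that opens no drone stay claimed but unserved.

At most one drone is opened for a split member $A$. Write the probability of this
event as $u_Ax_A$, so that $u_A=1$ if $A$ is heavy. For $j\notin Z$, let $p_j$ be the
probability that the process does not serve $j$. Then $p_j=1$ outside $U\cup Z$. Put
$p_j=0$ on $Z$, and let $R$ be the set of unserved deliveries of $U$.

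\smallskip
\noindent\textbf{The cargo types.}
Let $\delta'$ be $\eps$ divided by the constant that bounds the number of regions.
For each region $W$, sort the split members with region $W$ and nonempty cargo by
non-increasing \emph{room} $1-c(K)$. Cut this list into consecutive groups
$(W,1),(W,2),\dots$, closing a group as soon as its sum of $u_Ax_A$ reaches
$\delta'M$. This sum is at most $\delta'M+1$ for every group, and at least $\delta'M$
for every group but the last. There are $\Oh_\eps(1)$ groups in all.

The type $(W,g)$ has as its domain the deliveries whose intervals lie in $W$. Its
capacity is the largest room in group $(W,g)$. By Lemma~\ref{lem:split}(c) and (d),
every cargo in this group is a load of type $(W,g)$ with slack. Moreover, for $g\ge2$,
any load of type $(W,g)$ can be added to any core of group $(W,g-1)$, and the result
is feasible. Thus line~6 keeps all drones feasible.

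\smallskip
\noindent\textbf{The leftover family.}
Each member $A\in\mathcal A$ contributes the following members to $\mathcal E$. Empty
cargoes are omitted.
\begin{center}
\begin{tabular}{llll}
\hline
member $A$ & set & type & weight\\
\hline
plain & $A$ & free & $x_A$\\
split, in group $(W,g)$ & $F$ & $(W,g)$ & $u_Ax_A$\\
heavy, with heavy delivery $h$ & $K\setminus\{h\}$ & free & $\alpha x_A$\\
paired & $A\setminus\{j_1\}$ & free & $\gamma_1x_A$\\
paired & $A\setminus\{j_2\}$ & free & $\gamma_2x_A$\\
paired & $\{j_1,j_2\}$ & pair & $\gamma_3x_A$\\
\hline
\end{tabular}
\end{center}
Here, for a paired member, $\varphi=f_{j_1}+f_{j_2}$,
$v=\kappa\max\{0,1-\varphi\}$, and
\[
\gamma_1=\frac{1-v+\kappa(f_{j_1}-f_{j_2})}2,\qquad
\gamma_2=\frac{1-v-\kappa(f_{j_1}-f_{j_2})}2,\qquad
\gamma_3=\frac{1+v-\kappa\varphi}2-u_A .
\]
All sets in the table are loads with slack. For the free type this holds because
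removing a large delivery releases at least $\eta$ of the budget.

\begin{lemma}\label{lem:cover}
All weights in the table are nonnegative, and every $j\notin Z$ has coverage at least
$p_j$ in $\mathcal E$. The expected number of opened drones plus the weight of the
free and pair types is at most $(1+\alpha)M'$. The total weight of $\mathcal E$ is at
most $2M$.
\end{lemma}

\begin{proof}
\emph{Probabilities.}
The heavy deliveries draw independently. So Phase~1 leaves $j$ unclaimed with
probability at most $e^{-f_j}$. By the union bound, it leaves a whole set $J$
unclaimed with probability at least $1-\sum_{j\in J}f_j$.

Let $A$ be paired, and let $J$ be a subset of its core that contains both anchors and
has at most three elements. In one round of Phase~2, the possible draws whose cores
meet $J$ have total probability at most $3/100$. Summing over the round in which $A$
claims $J$, the probability that a drone opened for $A$ serves all of $J$ is at least
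\[
\max\Bigl\{0,1-\sum_{j\in J}f_j\Bigr\}\cdot\sum_{s=1}^{60}\frac{x_A}{100}\,0.97^s
\ \ge\ \kappa x_A\max\Bigl\{0,1-\sum_{j\in J}f_j\Bigr\}.
\]
Here we used $0.97^{60}<1/6$ and $\frac{0.97}3\cdot\frac56>0.269>\kappa$.
Consequently,
\begin{equation}\label{eq:lower}
u_A\ge v,\qquad
\Pr[\text{a drone opened for $A$ serves }j]\ge(v-\kappa f_j)x_A
\quad\text{for }j\in K\setminus\{j_1,j_2\}.
\end{equation}
On the other hand, a drone is opened for $A$ only if $A$ is drawn and Phase~1 claims
neither anchor. Hence
\begin{equation}\label{eq:upper}
u_A\le0.6\,e^{-\max\{f_{j_1},f_{j_2}\}}\le0.6\,e^{-\varphi/2}.
\end{equation}

\emph{Nonnegativity.}
We have $\gamma_1,\gamma_2\ge(1-2\kappa)/2>0$. By \eqref{eq:upper}, $\gamma_3\ge0$
follows from
\[
1+v-\kappa\varphi\ge1.2\,e^{-\varphi/2}\qquad(0\le\varphi\le2).
\]
The left side is linear on $[0,1]$ and on $[1,2]$, and the right side is convex, so it
suffices to check $\varphi=0,1,2$. There the left side is at least $1.264$, $0.735$
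and $0.47$, while the right side is at most $1.2$, $0.728$ and $0.442$.

\smallskip
\emph{Coverage.}
A heavy delivery $j$ is served with probability $f_j$, and the plain members cover it
to the extent $1-f_j=p_j$.

Now let $j\notin Z$ be non-heavy, and write $f=f_j$. For a member $A\ni j$, define its
\emph{credit} as the coverage of $j$ by the sets that $A$ contributes to $\mathcal E$,
plus the probability that a drone opened for $A$ in Phase~2 serves $j$. A delivery is
served at most once, and Phase~1 serves everything it claims. It therefore suffices to
show that the credits sum to at least $e^{-f}$. The cases are as follows.
\begin{itemize}
\item If $A$ is heavy and $j$ is in its core, the credit is $\alpha x_A$.
\item If $A$ is plain, or $A$ is heavy and $j$ is in its cargo, the credit is $x_A$.
\item If $A$ is paired and $j=j_1$, the credit is
$(\gamma_2+\gamma_3+u_A)x_A=(1-\kappa f)x_A$. The case $j=j_2$ is symmetric.
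\item If $A$ is paired and $j$ is another delivery of its core, then
$\gamma_1+\gamma_2=1-v$ and \eqref{eq:lower} give a credit of at least
$(1-\kappa f)x_A$.
\item If $A$ is paired and $j$ is in its cargo, the credit is $(1-v+u_A)x_A\ge x_A$.
\end{itemize}
The members in the first case weigh $f$, and the others weigh $1-f$. So the credits
sum to at least
\[
P(f)=\alpha f+(1-f)\bigl(1-(1-2\alpha)f\bigr).
\]
This expression is nondecreasing in $\alpha$, so we may take $\alpha=1/e$. Then $P$ is
a quadratic with $P(0)=1$, $P(1)=1/e$ and $P'(1)=-1/e$. It is thus the Hermite
interpolant of $e^{-f}$ at the nodes $0,1,1$. The remainder formula gives, for some
$\xi\in[0,1]$,
\[
e^{-f}-P(f)=-\frac{e^{-\xi}}6\,f(f-1)^2\le0 .
\]

\emph{Weight.}
Consider the expected number of opened drones plus the weight of the free and pair
types. A plain member contributes $x_A$ to this sum, and a heavy member contributes
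$(1+\alpha)x_A$. Since $v+\kappa\varphi\ge\kappa$, a paired member contributes
\[
(u_A+\gamma_1+\gamma_2+\gamma_3)x_A=\frac{3-v-\kappa\varphi}2\,x_A
\le\frac{3-\kappa}2\,x_A=(1+\alpha)x_A .
\]
The sum is therefore at most $(1+\alpha)M'$. The cargo types weigh no more than the
expected number of opened drones, so $\mathcal E$ weighs at most
$(1+\alpha)M'\le2M$.
\end{proof}

After the trimming in line~3, $\mathcal E$ satisfies the hypotheses of
Lemma~\ref{lem:slack} with $V=\N\setminus(U\cup Z)$. Let $\mathcal X$ consist of the
following $\Oh_\eps(1)$ random variables: the number of opened drones, the number of
drones opened for each group, and the sums $\sum_{j\in R}\pi_q(j)$.

\begin{lemma}\label{lem:derand}
The numbers $u_A$ and $p_j$ can be computed exactly in polynomial time. We can also
find, deterministically and in polynomial time, an outcome of positive probability
for which $\sum_{X\in\mathcal X}|X-\E X|\le\eps M$.
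\end{lemma}

\begin{proof}
The process is determined by independent variables, one for each heavy delivery and
one for each paired member and round. The Efron--Stein inequality \cite{St} states
that $\operatorname{Var}X\le\frac12\sum_i\E(X-X^{(i)})^2$, where $X^{(i)}$ is obtained
by resampling the $i$-th variable independently.

Resampling one variable removes at most one draw and adds at most one. So at most
$2\nu$ deliveries change their claimant, and at most $4\nu$ possible draws change the
set they claim. Whether a draw opens a drone, and what it serves, depends only on that
set. Hence each $X\in\mathcal X$ changes by at most $4\nu^2$. A variable changes its
value with probability at most twice the probability that it produces a draw. The
latter probabilities sum to at most $M'$. Thus $\operatorname{Var}X\le16\nu^4M'$, and
\[
\Phi=\sum_{X\in\mathcal X}(X-\E X)^2\qquad\text{satisfies}\qquad\E\Phi=\Oh_\eps(M).
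\]

A given draw claims a nonempty subset $J$ of its core exactly when it takes place and
no earlier draw whose core meets $J$ takes place. This event is a conjunction of
conditions on single variables, and so is the intersection of two such events. Its
probability is an explicit product, even when some variables have been fixed. The
indicator that a drone is opened for $A$, the indicator that $j$ is served, and each
$X\in\mathcal X$ are affine combinations of polynomially many indicators of such
events. We can therefore compute $u_A$, $p_j$ and the conditional expectations of
$\Phi$ in polynomial time.

Fix the variables one by one, each time choosing a value of positive probability that
does not increase the conditional expectation of $\Phi$. The outcome has
$\Phi=\Oh_\eps(M)$, and hence $\sum_X|X-\E X|=\Oh_\eps(\sqrt M)\le\eps M$.
\end{proof}

\begin{theorem}\label{thm:large}
For fixed $\eps$ and $M\ge M_0(\eps)$, Algorithm~\ref{alg:large} runs in polynomial
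time and returns a feasible assignment with at most $(1+1/e+\Oh(\eps))M$ drones.
\end{theorem}

\begin{proof}
All families have polynomially many members, with weights of polynomial encoding
length. The running time then follows from the lemmas above.

The chosen outcome has positive probability, so $p_j>0$ for all $j\in R$, and
Lemma~\ref{lem:slack} applies. Every delivery lies in $Z$, is served by an opened
drone, or lies in $R\cup V$. Loads are feasible sets and line~6 preserves
feasibility, so the assignment is feasible.

It remains to count the drones. The set $Z$ uses at most $3\eps M$. By
Lemmas~\ref{lem:slack} and~\ref{lem:derand}, there are $\Oh(\eps M)$ further sets. By
Lemmas~\ref{lem:cover} and~\ref{lem:derand}, the opened drones and the loads of the
free and pair types number at most $(1+\alpha)M'+\eps M$ together.

Each cargo type has at most $\delta'M+1$ loads. The types $(W,1)$ therefore have at
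most $\eps M+\Oh_\eps(1)$ loads in total. For $g\ge2$, let $X$ be the number of drones
opened for group $(W,g-1)$. Since $\E X\ge\delta'M$, at most $1+|X-\E X|$ loads of type
$(W,g)$ remain after line~6. So the cargo types need only $\Oh(\eps M)$ drones of
their own. The total is at most
\[
\frac{1+\alpha}{1-4\eps}\,M+\Oh(\eps M)=\Bigl(1+\frac1e+\Oh(\eps)\Bigr)M.\qedhere
\]
\end{proof}

\subsection{Combining the Two Algorithms}\label{sec:main}

\begin{theorem}\label{thm:main}
For every fixed $\eps_0>0$, there is a deterministic polynomial-time algorithm for DDP
that uses at most
\[
\min\Bigl\{\Bigl\lfloor\tfrac32\OPT\Bigr\rfloor,\
\Bigl(1+\tfrac1e+\eps_0\Bigr)\OPT+1\Bigr\}
\]
drones.
\end{theorem}

\begin{proof}
We may assume $\eps_0\le1/10$, so that $1+1/e+\eps_0<3/2$. By Lemma~\ref{lem:lp} and
Theorem~\ref{thm:large}, we can choose $\eps$ so that \textsc{LargeFleet} uses at most
$(1+1/e+\eps_0)\OPT$ drones whenever $M\ge M_0(\eps)$. Put
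$k_0=\lceil3M_0(\eps)\rceil$.

If $\N$ is feasible, use one drone, which is optimal. Otherwise $\OPT\ge2$. Run
\textsc{SmallFleet}$(k)$ for $k=2,\dots,k_0$ and return the first assignment found. By
Theorem~\ref{thm:small}, the first successful $k$, if there is one, is at most $\OPT$.
We then use at most $\OPT+1$ drones, which meets both bounds because $\OPT\ge2$.

If all these calls fail, then $\OPT>k_0$, and hence $M\ge\OPT/3\ge M_0(\eps)$. In this
case \textsc{LargeFleet} uses at most $(1+1/e+\eps_0)\OPT<\frac32\OPT$ drones. Since
$k_0$ and $\eps$ are constants, the running time is polynomial.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that DDP, or equivalently bin packing with interval conflicts, has a
polynomial-time $3/2$-approximation. Unless $\mathrm{P}=\mathrm{NP}$, its best absolute
ratio is therefore the same as that of bin packing without conflicts. For every fixed
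$\eps>0$, the algorithm can also be made to use at most $(1+1/e+\eps)\OPT+1$ drones.

We do not know whether the asymptotic constant $1+1/e$ can be lowered. In our analysis
it arises from the independent draws of the heavy deliveries. It also remains open
whether the ratio $3/2$ can be reached with a practical running time, and whether it
extends to chordal conflict graphs or to the model with battery stations \cite{JM26}.

\end{document}
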